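\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{A short proof of the linearization theorem for the\\
quadratic shortest path problem on grid graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic shortest path problem (QSPP), a path pays for each of its arcs
and for each pair of its arcs. An instance is linearizable if arc weights alone
can reproduce the cost of every $s$-$t$ path. Hu and Sotirov proved that on the
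directed grid graph $G_{p,q}$ one can decide linearizability, and find the
weights, in $\Oh(p^3q^2+p^2q^3)$ time.

We give a short proof of this theorem by expanding the cost of a path in terms
of the cells of the grid. The expansion shows that an instance is linearizable
exactly when a signed sum of sixteen interaction costs vanishes for every two
cells of which one lies strictly below and to the right of the other. It also
gives a formula for the weights. Direct evaluation takes $\Oh(p^2q^2)$ time.
\end{abstract}

\section{Introduction}

The quadratic shortest path problem (QSPP) asks for a cheapest $s$-$t$ path in a
digraph in which costs are attached both to arcs and to pairs of arcs. The
problem is NP-hard, see Rostami et al.~\cite{Rostami}. Some instances, however,
give every $s$-$t$ path the same cost as a suitable instance of the ordinary
shortest path problem. Such instances are called linearizable. Their recognition
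is not immediate, because the definition imposes one equation for each of
exponentially many paths. On digraphs with cycles it is coNP-complete, see
\c{C}ela et al.~\cite{CelaWG}.

Hu and Sotirov \cite{HS18} recognize and linearize these instances on the
directed grid graph $G_{p,q}$ in $\Oh(p^3q^2+p^2q^3)$ time. They compute a
candidate vector in a reduced form from a family of critical paths. They then
move the target vertex backwards through the grid, and compare the transformed
candidate with a new one on each subgrid. In \cite{HS21} they extend this method
to acyclic digraphs with $n$ vertices and $m$ arcs, with running time
$\Oh(nm^3)$.

The simplest earlier proof that we know of is due to \c{C}ela, Klinz, Lendl,
Woeginger and Wulf \cite{CelaMP}, who obtain running time $\Oh(m^2)$ on all
acyclic digraphs. It has two stages. First, an induction along a topological
order shows that a path cost $C$ is linearizable if and only if
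\begin{equation}\label{eq:four}
C(P_1R_1)+C(P_2R_2)=C(P_1R_2)+C(P_2R_1)
\end{equation}
for all vertices $v$, all $s$-$v$ paths $P_1,P_2$ and all $v$-$t$ paths
$R_1,R_2$. These are still exponentially many equations. The second stage uses a
tree of nonbasic arcs to reduce them to $\Oh(m)$ auxiliary problems, each asking
whether all paths in a subgraph have the same cost. The data of these problems
are tabulated, and each is solved by dynamic programming.

\bigskip\noindent
\textbf{Main results and outline.}\\
Section \ref{sec:form} fixes the notation. In Section \ref{sec:grid} we prove
the theorem of Hu and Sotirov from a single identity. A path is described by the
cells that lie above it, and the indicator of each cell is a linear function of
the path. We expand the cost in these indicators and look at the product of two
of them. Either one cell forces the other, and the product is already linear, or
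the path can be moved across the two cells independently, and the coefficient of
the product has to be zero.

Both the test and the linearization vector are read off from this expansion.
There is no induction and there are no auxiliary instances, so neither stage of
\cite{CelaMP} is needed. The resulting algorithm differs from the one in
\cite{HS18}, but it returns the same vector, and its time bound $\Oh(p^2q^2)$ is
smaller by a factor $p+q$. This bound also follows from \cite{CelaMP}; our
contribution is the proof and the explicit criterion. Unlike \cite{HS21,CelaMP},
we treat only grids. Section \ref{sec:special} lists consequences for special
cost matrices.

Three of our ingredients are known. The cell indicators are the face potentials
used for flows and paths in planar graphs \cite{Hassin,KNK,MP}. The necessity of
our criterion is a case of the easy direction of \eqref{eq:four}. Negative
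weights are removed by the usual reweighting with vertex potentials
\cite{Johnson}. We prove all that we use.

\section{Problem formulation}\label{sec:form}

Let $p,q\ge2$. The directed grid graph $G_{p,q}$ has a vertex $v_{i,j}$ in row
$i$ and column $j$, for $1\le i\le p$ and $1\le j\le q$. Rows are numbered from
the top and columns from the left. The arc set $A$ consists of the downward and
the rightward arcs
\[
a_{i,j}=(v_{i,j},v_{i+1,j})\quad(i<p),\qquad
b_{i,j}=(v_{i,j},v_{i,j+1})\quad(j<q).
\]
As in \cite{HS18}, the source is $s=v_{1,1}$ and the target is $t=v_{p,q}$. We
identify an arc with its unit vector in $\R^A$, and an $s$-$t$ path with its
characteristic vector. The entry of a vector $x$ at the arc $e$ is written
$x(e)$.

An instance of the QSPP consists of a nonnegative vector $c\in\R^A$ and a
nonnegative symmetric matrix $Q\in\R^{A\times A}$ with zero diagonal. With
$M=Q+\mathrm{Diag}(c)$, the cost of an $s$-$t$ path $x$ is
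\[
C(x)=x\T Qx+c\T x=x\T Mx .
\]
A vector $r\in\R^A$ is a \emph{linearization vector} if $C(x)=r\T x$ for all
$s$-$t$ paths $x$, and the instance is \emph{linearizable} if it has one.
Running times count arithmetic operations, comparisons and memory accesses.

The definition in \cite{HS18} also asks for $r\ge0$. The following standard
argument shows that this makes no difference.

\begin{lemma}\label{lem:sign}
A linearization vector $r$ can be turned into a nonnegative one in $\Oh(pq)$
time.
\end{lemma}
\begin{proof}
Put $\pi(s)=0$, and for $v\ne s$ let $\pi(v)$ be the least $r$-weight of a
$v$-$t$ path. One backward pass through the grid computes $\pi$. Define
$r'(u,v)=r(u,v)+\pi(v)-\pi(u)$ for $(u,v)\in A$. Since $\pi(s)=\pi(t)=0$, every
$s$-$t$ path has the same weight under $r'$ as under $r$. If $u\ne s$, then
$r'(u,v)\ge0$ by the minimality of $\pi(u)$. If $u=s$, then $r'(u,v)$ is the
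$r$-weight of some $s$-$t$ path $x$, and so equals $C(x)\ge0$.
\end{proof}

\section{Linearization on directed grid graphs}\label{sec:grid}

For $1\le i<p$ and $1\le j<q$, the \emph{cell} $F=(i,j)$ is the unit square with
opposite corners $v_{i,j}$ and $v_{i+1,j+1}$. These corners are joined by the
\emph{upper route} $b_{i,j},a_{i,j+1}$ and by the \emph{lower route}
$a_{i,j},b_{i+1,j}$. Replacing the upper route by the lower one adds to a path
the vector
\[
d_F=a_{i,j}+b_{i+1,j}-b_{i,j}-a_{i,j+1}.
\]
Let $x^0$ be the $s$-$t$ path along the first row and the last column. For an
$s$-$t$ path $x$ and a cell $F=(i,j)$, put
\begin{equation}\label{eq:y}
y_F=(a_{i,1}+\dots+a_{i,j})\T x .
\end{equation}
The path descends from row $i$ to row $i+1$ in exactly one column $k_i$, and
$k_1\le\dots\le k_{p-1}$. Hence $y_F=1$ if $k_i\le j$, and $y_F=0$ otherwise.
In other words, $y$ marks the cells between $x$ and $x^0$, see
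Figure~\ref{fig:cells}. Our first observation is that $x-x^0$ is the boundary of
this region.

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=.85]
\fill[gray!25] (1,0)--(4,0)--(4,-3)--(3,-3)--(3,-2)--(1,-2)--cycle;
\draw[gray] (0,-3) grid (4,0);
\draw[line width=1.6pt] (0,0)--(1,0)--(1,-2)--(3,-2)--(3,-3)--(4,-3);
\draw[line width=1.6pt,dashed] (1,0)--(4,0)--(4,-3);
\node[left] at (0,0) {$s$}; \node[right] at (4,-3) {$t$};
\node[left] at (1,-1.5) {$x$}; \node[right] at (4,-.5) {$x^0$};
\begin{scope}[xshift=7cm]
\draw[gray] (0,-3) grid (4,0);
\draw[line width=1.6pt] (0,0)--(2,0)--(2,-1)--(3,-1)--(3,-2)--(4,-2)--(4,-3);
\draw[line width=1.6pt,dashed] (1,0)--(1,-1)--(2,-1) (3,-2)--(3,-3)--(4,-3);
\node[left] at (0,0) {$s$}; \node[right] at (4,-3) {$t$};
\node at (1.5,-.5) {$F$}; \node at (3.5,-2.5) {$H$};
\end{scope}
\end{tikzpicture}
\caption{Left: the cells with $y_F=1$. Right: the four paths for a pair
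$F\searrow H$.}
\label{fig:cells}
\end{figure}

\begin{lemma}\label{lem:cells}
Every $s$-$t$ path $x$ satisfies $x=x^0+\sum_F y_Fd_F$.
\end{lemma}
\begin{proof}
Set $k_0=1$ and $k_p=q$, and let $y_{i,j}$ be the indicator of $k_i\le j$ for
all $0\le i\le p$ and $0\le j\le q$. In row $i$ the path runs from column
$k_{i-1}$ to column $k_i$. Therefore
\[
x=\sum_{a_{i,j}\in A}(y_{i,j}-y_{i,j-1})\,a_{i,j}
 +\sum_{b_{i,j}\in A}(y_{i-1,j}-y_{i,j})\,b_{i,j}.
\]
For a cell $F$, the coefficient of $y_F$ is $d_F$. The other indicators that
occur are $y_{i,0}=y_{p,j}=0$ and $y_{i,q}=y_{0,j}=1$, and they contribute $x^0$.
\end{proof}

For distinct cells $F=(i,j)$ and $H=(i',j')$ we write
\[
F\searrow H\ \text{ if }\ i'>i \text{ and } j'>j,\qquad\quad
F\nearrow H\ \text{ if }\ i'\le i \text{ and } j'\ge j .
\]
Exactly one of $F\searrow H$, $H\searrow F$, $F\nearrow H$, $H\nearrow F$ holds.
For all cells $F$ and $H$, define
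\begin{equation}\label{eq:w}
\Delta_{FH}=d_F\T Md_H,\qquad
w_F=2\,d_F\T Mx^0+\Delta_{FF}+2\sum_{H:\,F\nearrow H}\Delta_{FH},
\end{equation}
and let
\begin{equation}\label{eq:r}
r=C(x^0)\,(a_{1,1}+b_{1,1})+\sum_{F=(i,j)}w_F\,(a_{i,1}+\dots+a_{i,j}).
\end{equation}

\begin{proposition}\label{prop:char}
A QSPP instance on $G_{p,q}$ is linearizable if and only if $\Delta_{FH}=0$
whenever $F\searrow H$. In that case the vector $r$ in \eqref{eq:r} is a
linearization vector.
\end{proposition}
\begin{proof}
Let $x$ be an $s$-$t$ path. If $F=(i,j)\nearrow H=(i',j')$ and $y_F=1$, then
$k_{i'}\le k_i\le j\le j'$, so $y_H=1$. Thus $y_Fy_H=y_F$ whenever
$F\nearrow H$. Substituting Lemma \ref{lem:cells} into $x\T Mx$ now gives
\begin{align}
C(x)&=C(x^0)+2\sum_F(d_F\T Mx^0)\,y_F+\sum_{F,H}\Delta_{FH}\,y_Fy_H\notag\\
    &=C(x^0)+\sum_Fw_F\,y_F+2\sum_{F\searrow H}\Delta_{FH}\,y_Fy_H\notag\\
    &=r\T x+2\sum_{F\searrow H}\Delta_{FH}\,y_Fy_H.\label{eq:main}
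\end{align}
The second line also uses $y_F^2=y_F$ and $\Delta_{FH}=\Delta_{HF}$. The third
uses \eqref{eq:y} and $(a_{1,1}+b_{1,1})\T x=1$. So if the condition holds, then
$r$ is a linearization vector.

Conversely, let $F\searrow H$. The top left corner of $H$ is reachable from the
bottom right corner of $F$, so some $s$-$t$ path $x$ contains the upper routes of
both cells. Then $x+d_F$, $x+d_H$ and $x+d_F+d_H$ are $s$-$t$ paths too, and
\[
C(x+d_F+d_H)-C(x+d_F)-C(x+d_H)+C(x)=2\Delta_{FH}.
\]
If $C$ agrees with a linear function on all $s$-$t$ paths, then the left-hand
side is zero.
\end{proof}

The algorithm only has to evaluate these formulas, see Algorithm \ref{alg:cell}.

\begin{theorem}\label{thm:main}
The algorithm {\sc Cell-test} decides whether a QSPP instance on $G_{p,q}$ is
linearizable, and if so constructs a linearization vector, nonnegative if
desired. It runs in $\Oh(p^2q^2)$ time, and in particular in
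$\Oh(p^3q^2+p^2q^3)$ time.
\end{theorem}
\begin{proof}
Proposition \ref{prop:char} and Lemma \ref{lem:sign} give correctness. Each
$d_F$ has four nonzero entries, so each $\Delta_{FH}$ is a signed sum of sixteen
entries of $M$. There are fewer than $pq$ cells, and $x^0$ has fewer than $pq$
arcs. Hence the test and the formulas \eqref{eq:w} and \eqref{eq:r}, evaluated
as written, take $\Oh(p^2q^2)$ operations.
\end{proof}

\begin{algorithm}[H]
\caption{\sc Cell-test}\label{alg:cell}
\begin{algorithmic}
\State \textbf{Input:} costs $c$ and $Q$ on $G_{p,q}$.
\If{$\Delta_{FH}\ne0$ for some cells $F\searrow H$}
  \State \Return \texttt{false}
\EndIf
\State Compute $r$ from \eqref{eq:w} and \eqref{eq:r}. If nonnegative weights
are wanted, apply Lemma \ref{lem:sign}.
\State \Return \texttt{true} and $r$
\end{algorithmic}
\end{algorithm}

The algorithm in \cite{HS18} outputs a linearization vector in \emph{reduced
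form}, that is, one supported on $J=\{b_{1,1}\}\cup\{a_{i,j}: i<p,\ j<q\}$. Our
vector \eqref{eq:r} is supported on $J$ as well, and the two are equal. Indeed,
their difference $z$ is orthogonal to all $s$-$t$ paths. From
$z(b_{1,1})=z\T x^0=0$ we see that $z$ vanishes on all rightward arcs. As $d_F$
is a difference of two paths, we get $z(a_{i,j})-z(a_{i,j+1})=z\T d_F=0$ for
every cell $F=(i,j)$. Since $z(a_{i,q})=0$, it follows that $z=0$.

\begin{example}
On $G_{3,3}$ the only pair to test is $(1,1)\searrow(2,2)$, and the criterion is
\[
(a_{1,1}+b_{2,1}-b_{1,1}-a_{1,2})\T\,Q\,(a_{2,2}+b_{3,2}-b_{2,2}-a_{2,3})=0 .
\]
Let $c=0$, and let $Q_{ef}=Q_{fe}=1$ be the only nonzero entries of $Q$. For
$e=a_{1,1}$ and $f=b_{3,2}$ the criterion fails. For $e=a_{1,1}$ and $f=b_{3,1}$
it holds. The only nonzero $w_F$ is then $w_{(2,1)}=2$, so $r=2a_{2,1}$. This is
as expected, since the only path through both $e$ and $f$ is also the only path
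through $a_{2,1}$.
\end{example}

\section{Special cost matrices}\label{sec:special}

The results of this section are not needed for Theorem \ref{thm:main}. We first
recover two families of linearizable grid instances from \cite{HS18}. Recall
that $Q$ is a \emph{symmetric weak sum matrix} if there is a vector $u$ with
$Q_{ef}=u(e)+u(f)$ for all $e\ne f$.

\begin{corollary}
A QSPP instance on $G_{p,q}$ is linearizable if $\min\{p,q\}=2$, or if $Q$ is a
symmetric weak sum matrix.
\end{corollary}
\begin{proof}
In the first case there are no cells with $F\searrow H$. In the second case,
cells with $F\searrow H$ share no arc, so
$\Delta_{FH}=\sum_{e,f}d_F(e)\,d_H(f)\,(u(e)+u(f))$. This is zero, because the
entries of $d_F$ sum to zero, as do those of $d_H$.
\end{proof}

Each interaction cost enters only a few of the numbers $\Delta_{FH}$. Sparse
instances can therefore be handled in time linear in their size.

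\begin{corollary}\label{cor:sparse}
If $Q$ is given as a list of its $N$ nonzero entries, then {\sc Cell-test} can
be carried out in $\Oh(pq+N)$ time. In particular, $\Oh(pq)$ time suffices when
only adjacent arcs interact.
\end{corollary}
\begin{proof}
The matrix $M$ has $\Oh(pq+N)$ nonzero entries. An arc borders at most two
cells. So an entry of $M$ contributes to at most four of the numbers
$\Delta_{FH}$, to at most two of the numbers $d_F\T Mx^0$, and possibly to
$C(x^0)$. List these contributions, group them by radix sort on the cell
indices, and add them up. One pass over the nonzero $\Delta_{FH}$ then performs
the test and yields all $w_F$. The sum in \eqref{eq:r} has the entry
$\sum_{l=j}^{q-1}w_{(i,l)}$ at $a_{i,j}$, and all these partial sums are found
in $\Oh(pq)$ time.
\end{proof}

\section{Conclusion}

Identity \eqref{eq:main} writes the cost of a path in $G_{p,q}$ as a linear
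function plus one term for each pair of cells $F\searrow H$, and four paths
isolate the coefficient of each such term. This gives the characterization in
Proposition \ref{prop:char}. The theorem of Hu and Sotirov follows by direct
evaluation, see Theorem \ref{thm:main}, and the same formulas give a linear-time
algorithm for sparse costs, see Corollary \ref{cor:sparse}.

\end{document}
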